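# Exact Representation of Frictional Patch Contacts through Five Equivalent Contact Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frictionless patch contact between convex rigid bodies can be replaced by a force at a single equivalent contact point (ECP). This paper asks how many ECP are needed under Coulomb friction, if every wrench that the patch can transmit is to be reproduced by point forces that lie in the patch and obey Coulomb's law. We show that five points suffice for every convex patch and that every polygon needs five, even a triangle. The number is three exactly for segments and disks, and it is four for noncircular ellipses. For sticking contacts, the number is governed by the conics circumscribed about the patch, and we determine it for all polygons. The same method proves the dipod conjecture of Peshkin and Sanderson, on which their bounds for the motion of a pushed workpiece rest. The results are illustrated by a spinning triangle and an inelastic impact.

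## I. INTRODUCTION

Simulation and optimal control of rigid bodies require a finite description of contact forces. When two bodies touch along an edge or a face, the force is distributed over a patch. Rigid body mechanics does not determine this distribution, and only its resultant wrench enters the equations of motion.

Without friction, one point is enough. A force at the center of pressure, called the equivalent contact point (ECP) in [2], has the same wrench as the distribution. A conic formulation of this reduction is given in [4]. Dietz, Nurkanović, Albrecht and Diehl [1] use ECP to extend the FESD-J discretization [3] to padded polytopes. They show that one movable point reproduces Moreau's impact law on the whole patch, and they leave friction to future work.

With friction, a patch between spatial bodies also transmits a torque about its normal. Limit surfaces [5] describe this torque for a prescribed pressure distribution, and in [2] it is added to the ECP through an ellipsoidal model. For a polygon that sticks, Caron, Pham and Nakamura [6] show that forces at all vertices are exact. Their argument does not cover a spinning patch, where the direction of friction varies from point to point. Peshkin and Sanderson [7] study spinning for all pressure distributions on a disk. They found numerically that the extreme motions are produced by two-point supports, called dipods. This has been treated as a conjecture, cf. [8], and we know of no proof.

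These works suggest a question that appears not to have been asked. How many movable points are needed to reproduce Coulomb's law on a patch exactly?

### A. Contribution

We show that the answer is five for every polygonal patch. The upper bound follows from the classical Fenchel–Bunt theorem. The main work is the lower bound, which holds for every shape and any number of vertices. We also characterize the patches for which three points suffice and show that the value four occurs (Section II).

We then consider three situations in which fewer points can suffice. We classify sticking polygons, show that two points are enough for spinning if they may leave the patch, and prove the dipod conjecture (Section III). Two examples are given in Section IV.

The use of nonnegative functions to locate the support of a measure is borrowed from classical moment theory [10].

### B. Notation

We write $J$ for the planar rotation by $\pi/2$, $D$ for the closed unit disk and $\|\cdot\|$ for the Euclidean norm. A *patch* is a nonempty compact convex set $P\subset\mathbb R^2$. Segments have positive length. Polygons, disks and ellipses are filled and have interior points. A polygon is *cyclic* if its vertices lie on a circle.

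## II. PATCH CONTACTS WITH COULOMB FRICTION

We define the number of ECP in Section II-A and derive tools to bound it in Section II-B. Polygons are treated in Section II-C and other patches in Section II-D.

### A. Contact Wrenches

Consider two spatial rigid bodies that touch along a patch $P$ in their common tangent plane. For padded polytopes, $P$ is a point, a segment or a polygon. The relative velocity $\nu\in\mathbb R^6$ induces an affine normal velocity $v_{\mathrm n}(p)$, assumed nonnegative on $P$, and a slip velocity $v_{\mathrm t}(p)=v+\omega Jp$.

Let $\mu>0$ be the friction coefficient. We write the tangential force that accompanies a normal force $\lambda>0$ at $p$ as $\lambda\mu Jg$. Coulomb's law then reads
$$
p\in P,\quad v_{\mathrm n}(p)=0,\quad g\in D,\quad v_{\mathrm t}(p)^\top Jg=-\|v_{\mathrm t}(p)\|. \tag{1}
$$
Since $p\times Jg=p^\top g$, the wrench of this force is $\lambda W\gamma(p,g)$, where $W$ is a fixed invertible matrix and
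$$
\gamma(p,g)=(1,\;p,\;g,\;p^\top g)\in\mathbb R^6. \tag{2}
$$
The vectors (2) that satisfy (1) are called *generators*. They form a compact set $G$. We omit $W$, so the wrenches of all force or impulse distributions with unit normal load form the set $K=\operatorname{conv}G$.

Let $K_k$ be the compact set of convex combinations of at most $k$ generators. These are the wrenches obtainable from $k$ points. We define
$$
N(P,\nu)=\min\{k\mid K_k=K\},\qquad N(P)=\max_\nu N(P,\nu).
$$
Neither number depends on $\mu$.

### B. Contact Modes and Certificates

If $v_{\mathrm n}$ does not vanish on all of $P$, the load is confined to a segment or a point, which is again a patch. We may therefore assume $v_{\mathrm n}=0$ on $P$. Three modes remain.

In *translation*, where $\omega=0$ and $v\ne0$, the vector $g$ is constant. Then (2) is affine in $p$ and one ECP suffices.

In *sticking*, where $\omega=0$ and $v=0$, all pairs in $P\times D$ are allowed. We denote the corresponding number by $N_{\mathrm s}(P)$.

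In *spinning*, we have $v_{\mathrm t}(p)=\omega J(p-o)$ for a center of rotation $o$. Replacing $g$ by $-g$ if necessary, we assume $\omega<0$. Then $p=o+\rho g$ with $\rho=\|p-o\|$, and $\|g\|=1$ unless $\rho=0$. After an invertible linear map, the generators are
$$
(1,\;g,\;\rho,\;\rho g). \tag{3}
$$
In particular, they are affine in $\rho$ along each ray from $o$.

Let $\theta$ be the angle of $g$ from a reference direction, and set $t=\tan(\theta/2)$ and $\sigma=1/\rho$. Up to a positive factor and another invertible linear map, (3) equals
$$
(1,\;t,\;t^2,\;\sigma,\;\sigma t,\;\sigma t^2). \tag{4}
$$
The linear functionals of (3) are
$$
F=\alpha(g)+\rho\beta(g)=\frac{\rho}{1+t^2}\,\big(a(t)\sigma-b(t)\big), \tag{5}
$$
with arbitrary affine functions $\alpha,\beta$, or equivalently arbitrary polynomials $a,b$ of degree at most two.

In any mode, we call a linear functional that is nonnegative on $G$ a *certificate*.

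**Lemma 1.** *Let $Z\subset G$ be the zero set of a certificate, or the zero set within it of a second functional that is nonnegative there.*

1. *If $Z$ is finite and contains $k$ linearly independent generators, then $N(P,\nu)\ge k$.*
2. *If $Z$ has at least three elements and any five or fewer are linearly independent, then $N(P,\nu)\ge3$.*
3. *Let $a,b$ be coprime with maximal degree two. The spinning generators on the curve $a(t)\sigma=b(t)$ are, up to nonzero factors, the images of $(1,t,\dots,t^4)$ under an injective linear map. Hence any five are linearly independent.*

*Proof.* Every representation of a wrench in $\operatorname{conv}Z$ uses only generators from $Z$. In 1), this set has dimension at least $k-1$, so finitely many convex hulls of $k-1$ points cannot cover it. In 2), the mean of three generators cannot be a combination of two.

For 3), multiply (4) by $a(t)$ to obtain $(a,ta,t^2a,b,tb,t^2b)$. By coprimality, the only linear relation among these polynomials is $ba-ab=0$. Thus they span all polynomials of degree at most four. ∎

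The next lemma reduces sticking to spinning. Let $P$ have interior points. In the sticking mode, let $\tau^+(x,y)$ be the largest $\tau$ with $(1,x,y,\tau)\in K$. We call $(1,x,y,\tau^+(x,y))$ *extremal* if $(x,y)$ is interior to $P\times D$.

**Lemma 2.** *If $k\ge2$ and all extremal wrenches lie in $K_k$, then $N_{\mathrm s}(P)\le k$. For each extremal wrench, there are a point $o$ and an affine function $\ell$ with*
$$
\|p-o\|\le\ell(p)\quad\text{for all }p\in P, \tag{6}
$$
*such that every representation uses only generators of spinning about $o$, located where equality holds in (6).*

*Proof.* Consider $(1,x,y,\tau)\in K$. If $\|y\|=1$, then $g=y$ throughout and one point suffices. If $x\in\partial P$, the load lies on a segment or a point. Since (2) is affine in $p$, it can be moved to at most two endpoints.

Otherwise, the symmetry $g\mapsto-g$ lets us assume $\tau\ge x^\top y$. Represent the extremal wrench by $k$ generators and replace each $g_j$ by $y+\eta(g_j-y)$, with $\eta\in[0,1]$. This preserves $x$ and $y$ and produces every $\tau\in[x^\top y,\tau^+]$.

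Finally, $\tau^+$ is concave. A supergradient at $(x,y)$ gives $p^\top g\le o^\top g+\ell(p)$ on $P\times D$, with equality for every generator used by the extremal wrench. Maximizing over $g$ yields the second claim. ∎

### C. Polygonal Patches

The following proposition is our main result.

**Proposition 1.** *Every patch satisfies $N(P)\le5$, and every polygon satisfies $N(P)=5$. The patches with $N(P)=5$ contain an open and dense set in the Hausdorff metric.*

The proof is given in Appendix A, and we outline the lower bound here. We start from a circle that encloses $P$ and passes through three consecutive vertices, and place $o$ slightly away from its center. The circle can then be deformed into a curve $F=0$ that still encloses $P$ and passes through these vertices, and that also touches the two sides between them. The five contact points give independent generators, so Lemma 1 applies.

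Two of these points lie in the interior of sides. This is why a triangle needs more ECP than it has vertices.

### D. Segments and Curved Patches

A point contact has $N(P)=1$. The next proposition shows that the possible values of $N(P)$ are exactly $1$, $3$, $4$ and $5$.

**Proposition 2.** *Segments and disks satisfy $N(P)=3$. Every other patch with more than one point satisfies $N(P)\ge4$, with equality for noncircular ellipses.*

The proof is given in Appendix B. On a circle or an ellipse, the zeros of a certificate are double zeros of a trigonometric polynomial of degree three or four, which limits their number. For the lower bound, we use that every other convex shape than a disk has an interior point whose set of farthest points is disconnected.

## III. REPRESENTATIONS WITH FEWER POINTS

We restrict the contact mode in Section III-A and let the points leave the patch in Section III-B. In Section III-C, we retain only the part of the wrench that matters for slow pushing.

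### A. Sticking Contacts

**Proposition 3.** *It holds that $N_{\mathrm s}(P)=2$ if and only if $P$ is a segment or a disk. For a polygon with $n$ vertices,*
$$
N_{\mathrm s}(P)=\begin{cases}3,& n=3,\\ 4,& n=4,\text{ or } n\ge5\text{ and }P\text{ is cyclic},\\ 5,&\text{otherwise.}\end{cases}
$$

The proof is given in Appendix C. It rests on reading (6) as the focus–directrix description of a conic that encloses $P$. A noncircular conic through five vertices forces five ECP. On a circle, the generators are affine in $p$ and therefore dependent.

For instance, four points suffice for a sticking regular pentagon. Five are needed once one vertex is moved slightly off the circumcircle.

### B. Points Outside the Patch

**Proposition 4.** *Consider a spinning distribution supported in $\rho_-\le\rho\le\rho_+$. Its wrench is produced by at most two point forces in this annulus that obey Coulomb's law, but need not lie in $P$.*

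*Proof.* The matrix
$$
\Pi(g)=\frac12\begin{pmatrix}1+g_1&g_2\\ g_2&1-g_1\end{pmatrix}
$$
is positive semidefinite for $g\in D$. For unit vectors $g$, it ranges over all such matrices of rank one and trace one. By (3), the wrench is equivalent to the pair
$$
X=\int\Pi(g)\,\mathrm d\lambda,\qquad Y=\int\rho\,\Pi(g)\,\mathrm d\lambda, \tag{7}
$$
and $\rho_-X\preceq Y\preceq\rho_+X$. Simultaneous diagonalization gives
$$
X=\sum_{j=1}^2\psi_j\psi_j^\top,\qquad Y=\sum_{j=1}^2\rho_j\psi_j\psi_j^\top,\qquad \rho_j\in[\rho_-,\rho_+].
$$
Each nonzero $\psi_j$ defines one point force. ∎

If $Y$ is positive definite and not a multiple of $X$, the two forces are unique. Indeed, both must have $\rho_j>0$, and $(\rho_j,\psi_j)$ must then be the eigenpairs of $YX^{-1}$.

Thus, three of the five points in Proposition 1 are due to the requirement that forces act where the bodies touch.

### C. Pushing with a Known Center of Pressure

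Let $P=D$ and $o=(d,0)$ with $d>0$. Following [7], consider all distributions with unit load and center of pressure at the origin. The *quotient locus* $\mathcal Q$ is the set of their quotients
$$
q=\int g\,\mathrm d\lambda\Big/\int\rho\,\mathrm d\lambda .
$$
Up to a rotation, $q$ is the friction force divided by its moment about $o$. It therefore determines which quasistatic pushes cause a rotation about $o$. The denominator is at least $d$, so $\mathcal Q$ is compact and convex as a linear-fractional image of a compact convex set.

The dipod conjecture states that two-point supports generate the boundary of $\mathcal Q$. The case distinction and the extremal dipods below go back to [7]. Our contribution is the proof.

**Proposition 5.** *Every $q\in\mathcal Q$ is produced by at most two points in $D$ with center of pressure at the origin. For $d\le1$, the points $o$ and $-o/d$ suffice, and*
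$$
\mathcal Q=\Big\{\frac{g-o}{d(1+d)}\;\Big|\;g\in D\Big\}. \tag{8}
$$
*For $d>1$, every boundary point of $\mathcal Q$ is produced by equal loads at the ends of a diameter.*

The proof is given in Appendix D. For $d\le1$ we use an explicit inequality. For $d>1$, a third support point would force the whole support into an open half disk.

## IV. EXAMPLES

We give an explicit wrench that needs five points in Section IV-A and discuss the consequence for impacts in Section IV-B.

### A. A Spinning Triangle

Let $P$ have vertices $(7,0)$ and $(0,\pm1)$, and let $o=0$. In (5), choose $a=7(1+15t^2)$ and $b=1+111t^2$. On the upper side, we have $t\in[0,1]$ and
$$
\sigma=\frac{1+14t-t^2}{7(1+t^2)},\qquad a\sigma-b=\frac{14\,t(1-t)(1-3t)^2}{1+t^2}\ge0 .
$$
The lower side is symmetric. Since $F$ is positive at $o$ and affine along rays, it is a certificate. Its zeros are the three vertices and the points $(28/25,\pm21/25)$.

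Unit loads at these five points give the wrench
$$
\Big(5,\ \tfrac{231}{25},\ 0,\ \tfrac{13}{5},\ 0,\ \tfrac{59}{5}\Big).
$$
The five generators are independent by Lemma 1, so no other distribution spinning about $o$ produces this wrench.

### B. An Inelastic Impact

Let a body with inertia matrix $M$ hit a fixed plane with a polygonal face. Moreau's inelastic frictional law [11] imposes (1) on the impulses, using the post-impact velocity. With $k$ ECP, it reads
$$
M(\nu^+-\nu^-)=W\sum_{j=1}^k\Lambda_j\gamma(p_j,g_j),\qquad\Lambda_j\ge0, \tag{9}
$$
where (1) holds for $\nu^+$ at each loaded point. By Proposition 1, $k=5$ gives exactly the outcomes of the distributed law.

Now fix a spinning velocity with $N(P,\nu^+)=5$. No nonzero functional (5) vanishes on an open subset of the plane, so $K$ has dimension five. Since $K_4$ is closed, the cone over $K\setminus K_4$ has interior points in $\mathbb R^6$. Hence there is an open set of velocities $\nu^-$ for which the distributed law admits the outcome $\nu^+$, but (9) with $k=4$ does not.

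## V. CONCLUSION AND OUTLOOK

We determined how many equivalent contact points are needed to represent Coulomb friction exactly. For spatial padded polytopes, the answer is one for a point contact, three for an edge contact and five for a face contact. A model with fewer points produces only admissible wrenches, but misses some of them. We also classified sticking polygons and proved the dipod conjecture. It remains open to characterize all curved patches with $N(P)=4$ and to find the worst-case error of a model with fewer points.

## VI. APPENDIX

### A. Proof of Proposition 1

The Fenchel–Bunt theorem [9] states that every point in the convex hull of a connected subset of $\mathbb R^n$ is a convex combination of $n$ of its points. The set $G$ lies in an affine space of dimension five. For spinning with $o\in P$, each generator is joined along a ray to the disk of generators at $o$. In all other cases, $G$ is a continuous image of a convex set. Hence $G$ is connected and $N(P)\le5$.

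Now let $P$ be a polygon.

*Step 1: Choice of three vertices.* We claim that there are consecutive vertices $V_1,A,V_2$ whose circumdisk contains $P$ and whose triangle has acute angles at $V_1$ and $V_2$. For a triangle, take $A$ at a largest angle.

Otherwise, lift the vertices to $(p,\|p\|^2)$, project the upper faces of their convex hull, and triangulate these faces. This is a farthest-point Delaunay triangulation, and the circumdisk of each triangle contains $P$. At least two of its triangles consist of consecutive vertices.

Suppose such a triangle has a nonacute angle at $V_2$. Then $P$ lies in a circular segment over $AV_1$ that is at most a half disk, so $AV_1$ is the unique longest side of $P$. The same applies with the indices exchanged. This can happen for only one triangle, which proves the claim.

The circumcenter $o_0$ thus lies in the open angle of $P$ at $A$. We denote the circumradius by $R$.

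*Step 2: Choice of $o$.* For $o$ near $o_0$, apply a similarity such that $o=0$ and $A=(1,0)$. Let $t_j$ be the parameter of $V_j$, labeled so that $t_2<0<t_1$. Write the line $AV_j$ as $p_1+k_jp_2=1$. On this line,
$$
\sigma-1=\frac{2t(k_j-t)}{1+t^2}. \tag{10}
$$
At $o=o_0$, we have $k_j=t_j$.

The functions $\varepsilon_j(o)=\|A-o\|/\|V_j-o\|-1$ vanish at $o_0$ and have the independent gradients $(V_j-A)/R^2$ there. Thus they are local coordinates for $o$. Consider the complex equation
$$
\frac{(t_1-\mathrm i)(k_2-\mathrm i)}{(k_1-\mathrm i)(t_2-\mathrm i)}=\Big(\frac{\mathrm i+s}{\mathrm i-s}\Big)^2 . \tag{11}
$$
By (10), $t_j-k_j=-\varepsilon_j(1+t_j^2)/(2t_j)$. The linearization of (11) at $o=o_0$, $s=0$ is therefore
$$
-\frac{\varepsilon_1}{2}\Big(1+\frac{\mathrm i}{k_1}\Big)+\frac{\varepsilon_2}{2}\Big(1+\frac{\mathrm i}{k_2}\Big)=-4\mathrm is .
$$
This is a nonsingular real system. The implicit function theorem gives a solution $o(s)$ of (11) with
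$$
\varepsilon_j=cs+O(s^2),\qquad c=\frac{8}{1/k_1-1/k_2}\bigg|_{o_0}>0. \tag{12}
$$
From now on, $s>0$ is small.

*Step 3: The functional.* Let $Q_1=(t-s)^2(t_1-t)$ and $Q_2=(t+s)^2(t_2-t)$, and set
$$
a=\frac{Q_1-Q_2}{k_1-k_2}=\frac{t_1(t-s)^2-t_2(t+s)^2+4st^2}{k_1-k_2}.
$$
This quadratic is positive on $\mathbb R$ and has a positive leading coefficient. For both $j$,
$$
(k_j-t)a-Q_j=\frac{(k_2-t)Q_1-(k_1-t)Q_2}{k_1-k_2}.
$$
This real polynomial has degree at most three and vanishes at $t=\mathrm i$ by (11). It therefore equals $(1+t^2)l(t)$ with $l=l_1t+l_0$.

Define $F$ by (5) with $b=a+2tl$. By (10), on the side $AV_j$ we have
$$
a\sigma-b=\frac{2t\,Q_j(t)}{1+t^2}\ge0. \tag{13}
$$
On the two sides together, the zeros are $t=t_2,-s,0,s,t_1$.

*Step 4: There are no other zeros in $P$.* Let $\Gamma$ be the arc $\sigma=b/a$ over the directions outside $(t_2,t_1)$, including $t=\infty$. It joins $V_1$ to $V_2$.

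Comparing coefficients gives $l_0=O(s^2)$ and $l_1=O(s)$, and the coefficients of $a-t^2$ are $O(s)$. On $\Gamma$, it follows that $b/a=1+2l_1+O(s^2)$, uniformly with two derivatives in $\theta$. Evaluation at $V_1$ and (12) yield
$$
b/a=1+cs+O(s^2)\quad\text{on }\Gamma. \tag{14}
$$

Let $\Omega$ be the region bounded by $\Gamma$ and the two sides. For small $s$, the arc $\Gamma$ has positive curvature and the three corner angles are below $\pi$, as they are at $s=0$. Hence $\Omega$ is convex, and $o$ is an interior point.

Let $V$ be another vertex of $P$. If $V$ lies strictly inside the circumdisk, it is interior to $\Omega$ for small $s$. If it lies on the circumcircle, write
$$
V-A=x_1(V_1-A)+x_2(V_2-A).
$$
Then $x_1+x_2>1$, because $V$ lies beyond the diagonal $V_1V_2$. The gradient formula of Step 2 also holds for $V$ and gives $\sigma=1+(x_1+x_2)cs+O(s^2)$ there. By (14), $V$ is again interior to $\Omega$.

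Thus $P\subset\Omega$. The points of $\Gamma$ are extreme points of $\Omega$, so only vertices of $P$ can lie on $\Gamma$, and only $V_1$ and $V_2$ do.

The functional $F$ is nonnegative on $\partial\Omega$ and affine along rays. It is positive at $o$ for all $g\in D$ by the properties of $a$. Hence it is a certificate whose zeros are exactly the five points found in (13).

*Step 5: Independence and stability.* The quadratic $a$ is irreducible over $\mathbb R$. The polynomial $b-a=2tl$ has a real root and is nonzero by (14). Thus $a$ and $b$ are coprime, and Lemma 1 gives $N(P)=5$.

Finally, let $w$ be the mean of the five generators, so that $w\notin K_4$. Let patches $P_m$ converge to $P$, with $o$ fixed. None of the five points equals $o$, so $w$ is a limit of wrenches of $P_m$. If infinitely many of these used only four points, compactness would give $w\in K_4$. Hence $N=5$ on a neighborhood of every polygon, and polygons are dense. ∎

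### B. Proof of Proposition 2

*Case 1: Segments.* In sticking, the two endpoints suffice. If $o$ lies on the line of the segment, $G$ is a union of at most three convex sets, so three points suffice.

Otherwise, after a similarity, the line is $(1+t^2)\sigma=1-t^2$. By Lemma 1, whose factors are positive here, wrenches correspond to the moments of order $0,\dots,4$ of a positive measure on a compact interval. Gaussian quadrature reproduces these moments with at most three nodes in the interval and positive weights [10]. Part 2) of Lemma 1, applied to the zero functional, shows that two points do not suffice.

*Case 2: Upper bounds for disks and ellipses.* Let $k=3$ for a disk and $k=4$ for a noncircular ellipse. By Lemma 2, it suffices to treat spinning.

We first assume that $o$ is neither a boundary point nor a focus, where the focus of a disk is its center. Write a nonzero certificate as $F=\ell(p)+\xi^\top g+\kappa\rho$ with $\ell$ affine, and define
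$$
\bar F=\ell(p)-\xi^\top g-\kappa\rho=\alpha(-g)-\rho\beta(-g).
$$
We claim the following.

> (∗) $F$ has at most $k$ zeros on $\partial P$. If it has $k$, then $\bar F$ has no zero on $\partial P$.

In complex notation, parameterize $\partial P$ by $p=c_1z+c_2/z$, with $z=e^{\mathrm i\varphi}$ and $c_1>c_2\ge0$. Then
$$
T=\rho^2F\bar F=\rho^2\ell^2-m^2,\qquad m=\xi^\top(p-o)+\kappa\rho^2,
$$
is a trigonometric polynomial of degree at most $k$.

The function $\rho^2=(c_1z+c_2/z-o)(c_1/z+c_2z-\bar o)$ has a simple complex zero. For a disk, its two zeros are distinct. For a noncircular ellipse, each factor has two distinct zeros, and the two pairs have the different products $c_2/c_1$ and $c_1/c_2$. Thus $\rho^2$ is not the square of a rational function.

Consequently, $T\equiv0$ would force $\ell=m=0$ on $\partial P$. But for $(\xi,\kappa)\ne0$, the set $m=0$ is a point, line or circle containing $o$, and it cannot contain $\partial P$. Hence $T\not\equiv0$, and $T$ has at most $2k$ zeros counted with multiplicity. Every zero of $F\ge0$ is at least double, which proves (∗).

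Next, let $w$ lie on the boundary of the five-dimensional set $K$, and choose a nonzero certificate that vanishes at $w$. Splitting loads along rays, we represent $w$ by generators on $\partial P$ and at most one generator at $o$. All of them are zeros of $F$.

If the generator at $o$ is used, then $\alpha\ge0$ on $D$, and some unit vector $g_0$ satisfies $\alpha(g_0)=0$ and $\beta(g_0)\ge0$. Thus $\bar F\le0$ at the boundary point in direction $-g_0$. At the boundary point opposite a boundary zero $(\rho_1,g_1)$ of $F$, we have $\bar F=\alpha(g_1)(1+\rho/\rho_1)\ge0$. By (∗), $F$ then has at most $k-1$ boundary zeros. In either case $w\in K_k$, so $\partial K\subset K_k$.

We now treat the interior of $K$. If $o\in P$, multiply the last three entries of a wrench in the coordinates (3) by a factor $\eta\ge1$ until it reaches $\partial K$. Represent the result by $k$ generators and divide their radii by $\eta$. The new points lie in $P$ and give the original wrench.

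If $o\notin P$, the boundary zeros of $F$ are linearly independent. To see this, note that a ray contains at most two boundary points, and that the vectors $(1,g)$ of three distinct directions are independent. By (3), a dependence therefore requires four distinct directions with a common radius $\rho_0$. Then $F=(\rho-\rho_0)\beta(g)$. The four zeros of the trigonometric polynomial $\rho^2-\rho_0^2$ of degree two are simple, so $\beta$ vanishes in four directions. This gives $F=0$, a contradiction.

Hence each $w\in\partial K$ has a unique representing probability measure on $\partial P$. By compactness, this measure depends continuously on $w$. Shrinking its support to the center of $P$ contracts $\partial K$ to a point within $K_k$. The sphere $\partial K$ cannot be contracted without passing through every interior point of $K$, so $K_k=K$.

Finally, let $o$ be a focus or a boundary point, and approximate it by interior points that are not foci. Every generator for $o$ is a limit of generators for these points, and every such limit is a generator for $o$. The bound passes to the limit.

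*Case 3: Lower bound for disks.* Place $o$ outside the disk and take the reference direction toward its center. Load two mirror-image points off the axis equally, and add a load on the axis at a different distance from $o$. The matrices (7) are then diagonal, positive definite and not proportional. The unique pair of Section III-B has the directions $(1,0)$ and $(-1,0)$. Its second point lies outside the disk, so $N(P)\ge3$.

*Case 4: Lower bound for all other patches.* Let $P$ have interior points and not be a disk.

We first find an interior point $o_0$ whose set of farthest points in $P$ is disconnected. Place the origin at the center of the smallest enclosing disk and let $S$ be its contact set, so that $0\in\operatorname{conv}S$.

If $0\in\partial P$, then $P$ lies in a half disk and contains both ends of its diameter. After a small step along the inner normal, these ends are the only farthest points. If $0$ is interior and $S$ is disconnected, take $o_0=0$.

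Otherwise, $S$ is an arc with distinct ends $A'$ and $B'$. For $e$ in the closed complementary arc, the farthest points from $-\epsilon e$ maximize $\|p\|^2+2\epsilon e^\top p$. As $\epsilon\to0$, they approach points of $S$ nearest to $e$. For small $\epsilon$ and all $e$, they thus lie in disjoint neighborhoods of $A'$ and $B'$. For $e=A'$ and $e=B'$, the only farthest point is $e$ itself. By connectedness of the arc, some $e$ has farthest points in both neighborhoods, and we take $o_0=-\epsilon e$.

Choose two farthest points $A,B$ from $o_0$ that are separated by two directions containing no farthest point. Choose the reference direction and translate $t$ such that $A$ has $t=\infty$, $B$ has $t=0$, and the separating directions are $t_-<0<t_+$.

Move $o$ from $o_0$ slightly away from $A$, so that $A$ becomes the only farthest point. Write $\partial P$ as $\sigma=\sigma_A+h(t)$, where $\sigma_A=1/\|A-o\|$. The function $h$ is continuous and positive, and it tends to zero at infinity. As $o\to o_0$, we have $h(0)\to0$, while $h(t_\pm)$ stay bounded away from zero.

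Let $I_-=(-\infty,t_-]$ and $I_+=[t_+,\infty)$. For $\kappa,\delta>0$, define
$$
\phi_\pm=\min_{t\in I_\pm}\Big(\kappa|t|+\frac{h(t)-\delta}{|t|}\Big).
$$
The sum $\phi_-+\phi_+$ is continuous and strictly increasing in $\kappa$. It is negative for small $\kappa$ and positive for large $\kappa$. Its unique zero $\kappa(\delta)$ thus depends continuously on $\delta$. With this value, the concave quadratic
$$
\chi(t)=\delta+\phi_+t-\kappa t^2
$$
satisfies $\chi\le h$ on $I_-$ and $I_+$ and touches $h$ in both.

By concavity, $0\le\chi\le c_0\delta$ on $[t_-,t_+]$, where $c_0$ depends only on $t_\pm$. Thus $\chi<h$ there for small $\delta$, and for some $\delta\le h(0)$ the minimum of $h-\chi$ on this interval is zero. For $o$ close to $o_0$, we also have $c_0h(0)<h(t_\pm)$. The compact set $C=\{h=\chi\}$ then avoids $t_\pm$ and meets all three intervals into which they divide $\mathbb R$.

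The choice $a=1$, $b=\sigma_A+\chi$ in (5) gives a certificate. Its zeros are the boundary points with $t\in C$ and the generator $\gamma_\infty$ at $o$ with $g$ pointing to $A$. In the coordinates (4), $\gamma_\infty$ is a multiple of $(0,0,0,0,0,1)$.

Let $(x_1,x_2)$ be the gap of $C$ that contains $t_-$, and let $x_3=\max C>x_2$. The cubic $(t-x_1)(t-x_2)(x_3-t)$ is nonnegative on $C$. On the curve $\sigma=b$, it is a combination of $1,t,t^2,\sigma t$, so it defines a functional that vanishes at $\gamma_\infty$. The common zeros of the two functionals are $\gamma_\infty$ and the generators at $x_1,x_2,x_3$. These four are independent, and Lemma 1 gives $N(P)\ge4$. ∎

### C. Proof of Proposition 3

Suppose that $P$ lies in the convex region bounded by a noncircular ellipse, a parabola or a branch of a hyperbola. This region has the form $\|p-o\|\le\ell(p)$, where $o$ is a focus, $\ell(o)>0$ and $e=\nabla\ell\ne0$.

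Then $\ell(p)-(p-o)^\top g$ is a certificate for sticking. Its zeros are the spinning generators at the contact points. They satisfy $\ell(o)\sigma=1-e^\top g$, and the corresponding polynomials $a,b$ are coprime because $e\neq0$.

By Lemma 1, three contact points imply $N_{\mathrm s}(P)\ge3$. For a polygon, all contact points are vertices, so $k\le5$ of them imply $N_{\mathrm s}(P)\ge k$.

*Case 1: Two points.* One point gives only wrenches with $\tau=x^\top y$. Opposite vectors $g$ at two points can violate this, so $N_{\mathrm s}(P)\ge2$ unless $P$ is a point. For a segment, the endpoints suffice.

For $P=D$, the Cauchy–Schwarz inequality gives
$$
\tau-x^\top y\le\sqrt{(1-\|x\|^2)(1-\|y\|^2)}.
$$
For interior $(x,y)$, let $\kappa=\sqrt{(1-\|y\|^2)/(1-\|x\|^2)}$. Let $p_1,p_2$ be the ends of a chord through $x$ orthogonal to $\kappa x-y$, and set $g_j=y+\kappa(p_j-x)$. Then $\|g_j\|^2=\|y\|^2+\kappa^2(1-\|x\|^2)=1$. The loads with center of pressure $x$ attain the bound, so $N_{\mathrm s}(D)=2$ by Lemma 2.

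Conversely, let $P$ have interior points and $N_{\mathrm s}(P)=2$. Normalize its smallest enclosing disk to $D$. We use a variant of John's argument [12]. For $H\succeq0$, maximize $\log\det L+\operatorname{tr}(HL)$ over $L\succ0$ and $r$, subject to $\|Lp+r\|\le1$ on $P$.

This convex problem has a solution and satisfies Slater's condition. Its optimality conditions give contact points $p_j$, unit vectors $u_j=Lp_j+r$ and weights $c_j>0$ with
$$
L^{-1}+H=\sum_j\frac{c_j}{2}\,(u_jp_j^\top+p_ju_j^\top),\qquad\sum_jc_ju_j=0 .
$$
With at most two contact points, the right-hand side would vanish as a quadratic form on $u_1^\perp$. Hence there are at least three, and the optimal ellipse must be a disk, necessarily $D$. Thus $I+H=\sum_jc_jp_jp_j^\top$.

Take $H=\eta\,uu^\top$ for a unit vector $u$ and let $\eta\to\infty$. The normalized weights have mean zero and concentrate at $\pm u$, so $u\in P$. Since $u$ is arbitrary, $P=D$.

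*Case 2: Upper bounds for polygons.* Since (2) is affine in $p$, loads can be moved to the vertices, as in [6]. Hence $N_{\mathrm s}(P)\le\min\{n,5\}$.

Let $P$ be cyclic, and represent an extremal wrench at its vertices. If five or more are used, the quadratic $\|p-o\|^2-\ell(p)^2$ from Lemma 2 vanishes at five points of the circumcircle. It is then a multiple of the circle's equation. Its quadratic part is $I-ee^\top$ with $e=\nabla\ell$, so $e=0$.

The generators used then share one radius $\rho$ and are affine in $p$. Three of them suffice by Carathéodory's theorem in the plane. Lemma 2 gives $N_{\mathrm s}(P)\le4$.

*Case 3: Lower bounds three and four.* A triangle is inscribed in a noncircular ellipse.

For a quadrilateral, use its diagonals as affine coordinate axes. The vertices lie on an ellipse without mixed term. Adding a small mixed term makes the ellipse noncircular if necessary.

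For a cyclic polygon with $n\ge4$, let affine functions $\ell_1,\ell_2$ vanish on two disjoint sides and be positive inside $P$. Write the circumdisk as $Q\le0$. For small $\epsilon>0$, the set $Q-\epsilon\ell_1\ell_2\le0$ is a noncircular ellipse that contains $P$ and has four vertices on its boundary.

*Case 4: Lower bound five.* Let $n\ge5$ and let $P$ not be cyclic. We construct a quadratic $Q$ that is nonpositive at all vertices, vanishes at five or more of them, and is negative somewhere in the convex hull of these zeros.

Two disjoint sides of $P$ span a quadrilateral. Let $\ell_1,\ell_2$ vanish on these sides and $\ell_3,\ell_4$ on its other sides, all being positive inside it. At the remaining vertices, $\ell_1\ell_2>0>\ell_3\ell_4$. In $Q=-\ell_1\ell_2-\epsilon\ell_3\ell_4$, increase $\epsilon$ from zero until a fifth vertex becomes a zero.

If $Q=0$ is a circle, the vertices on it span a polygon with a side that cuts off a vertex of $P$. Let $\ell_5,\ell_6$ vanish on this side and on a disjoint side of that polygon, and be positive inside it. Replace $Q$ by $Q-\epsilon\ell_5\ell_6$, increasing $\epsilon$ until a vertex off the circle becomes a zero. The three properties are preserved, and the conic is no longer a circle.

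No three vertices are collinear, so the conic is nondegenerate. If it is an ellipse or a parabola, $Q\le0$ is its convex region and contains $P$.

If it is a hyperbola, three vertices $A,B,C$ lie in this order on one branch. For any $V$ in the closed convex region of the other branch, the ray from $V$ through $B$ remains in the first region beyond $B$ and meets the chord $AC$. Then $B\in\operatorname{conv}\{A,C,V\}$, so $V$ is not a vertex of $P$. Hence all vertices on the conic lie on the first branch, $Q$ is negative inside its region, and this region contains $P$.

In all cases, $N_{\mathrm s}(P)=5$. ∎

### D. Proof of Proposition 5

*Case 1: $d\le1$.* Place the load $1/(1+d)$ at $o$, with any $g\in D$, and the load $d/(1+d)$ at $(-1,0)$. This produces the right-hand side of (8).

For the converse, set $s=\rho/(1+d)\in[0,1]$. We claim that every generator satisfies
$$
\Big\|\Big(g_1+s,\;g_2-\frac{p_2}{1+d}\Big)\Big\|\le\frac{p_1+s}{d}. \tag{15}
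$$
Along a ray from $o$, the left-hand side is convex and the right-hand side is affine. At $o$, (15) reads $\|g\|\le1$. It remains to check points on the unit circle with $\rho>0$.

There, $1=d^2+2d\rho g_1+\rho^2$, which is equivalent to
$$
s(1+g_1)=(1-s)\eta,\qquad\eta=\frac{1-d+\rho}{2d}\ge0 .
$$
The left-hand side of (15) therefore equals $(1-s)\|g+(\eta,0)\|$. The right-hand side equals $(1-s)(1+\eta+\eta/d)$. The triangle inequality proves (15).

Integrating (15) and using $\int p\,\mathrm d\lambda=0$ gives
$$
\Big\|q+\Big(\frac1{1+d},0\Big)\Big\|\le\frac1{d(1+d)},
$$
which proves (8).

*Case 2: $d>1$.* Let $q^*\in\partial\mathcal Q$. Choose $\xi\ne0$ and $\kappa$ such that $\xi^\top q+\kappa\ge0$ on $\mathcal Q$, with equality at $q^*$.

The minimum of $\int(\xi^\top g+\kappa\rho)\,\mathrm d\lambda$ over unit loads with a prescribed center of pressure is a convex function of that center, and it vanishes at the origin. A subgradient $-e$ at the origin gives the certificate
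$$
F=e^\top p+\xi^\top g+\kappa\rho,\qquad\text{with}\qquad\bar F=2e^\top p-F .
$$
By splitting loads along rays, $q^*$ is produced by a distribution on the unit circle with center of pressure at the origin. Every such distribution is supported on the zeros of $F$.

Suppose that $F$ has three zeros on the circle. By (∗), $\bar F$ has none. Since $\bar F\le0$ wherever $e^\top p=0$, it is negative on the entire circle. All zeros of $F$ then satisfy $e^\top p<0$, which contradicts the center of pressure being the origin.

Thus $F$ has at most two zeros on the circle. They must be antipodal and carry equal loads. In particular, the distribution on the circle that produces $q^*$ is unique, and it depends continuously on $q^*\in\partial\mathcal Q$.

Shrinking these dipods to the origin contracts $\partial\mathcal Q$ to a point through quotients of centered dipods. As in Appendix B, this contraction covers the interior of $\mathcal Q$. ∎

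## REFERENCES

[1] C. Dietz, A. Nurkanović, S. Albrecht, and M. Diehl, "High accuracy numerical optimal control for rigid bodies with patch contacts through equivalent contact points – extended version," arXiv:2403.13931, 2024.

[2] J. Xie and N. Chakraborty, "Rigid body dynamic simulation with line and surface contact," in *Proc. IEEE SIMPAR*, 2016. See also arXiv:2010.02291.

[3] A. Nurkanović, J. Frey, A. Pozharskiy, and M. Diehl, "FESD-J: Finite elements with switch detection for numerical optimal control of rigid bodies with impacts and Coulomb friction," *Nonlinear Analysis: Hybrid Systems*, vol. 52, 2024.

[4] Y. de Mont-Marin et al., "On the conic complementarity of planar contacts," arXiv:2509.25999, 2025.

[5] S. Goyal, A. Ruina, and J. Papadopoulos, "Planar sliding with dry friction. Part 1. Limit surface and moment function," *Wear*, vol. 143, pp. 307–330, 1991.

[6] S. Caron, Q.-C. Pham, and Y. Nakamura, "Stability of surface contacts for humanoid robots: Closed-form formulae of the contact wrench cone for rectangular support areas," in *Proc. IEEE ICRA*, 2015. arXiv:1501.04719.

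[7] M. A. Peshkin and A. C. Sanderson, "The motion of a pushed, sliding workpiece," *IEEE Journal on Robotics and Automation*, vol. 4, no. 6, pp. 569–598, 1988.

[8] M. T. Mason, *Mechanics of Robotic Manipulation*. MIT Press, 2001.

[9] J.-B. Hiriart-Urruty and C. Lemaréchal, *Fundamentals of Convex Analysis*. Springer, 2001.

[10] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

[11] J. J. Moreau, "Unilateral contact and dry friction in finite freedom dynamics," in *Nonsmooth Mechanics and Applications*, pp. 1–82, Springer, 1988.

[12] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on his 60th Birthday*, pp. 187–204, Interscience, 1948.
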